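# Wiggins Revisited: A Short Proof That It Stops Exactly at the Optimal Schedules

Claude

*Autonomous unpublished manuscript*

*"How absurdly simple!"*
[Dr. Watson in *The Adventure of the Dancing Men*]

## Abstract

An observer who can probe only a few nodes of a network per time step wants to find new items before they lose their value. Mahmoody, Riondato, and Upfal proposed an iterative algorithm, WIGGINS, to choose the probing probabilities. Their main theorem says that the algorithm stops at a schedule if and only if that schedule is optimal.

We give a short, self-contained proof: at an optimal iterate no probing probability can increase, and at any other iterate one must. The proof needs no Hessian and no Lagrange multipliers. It also covers schedules that leave some nodes unprobed, where the original argument breaks down. We then show that the accompanying guarantee for learning a schedule from a sample is false as stated, and we prove a corrected version.

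## 1 Introduction

News, rumors, and failures spread through networks, and detecting them is worth less the later it happens. Mahmoody, Riondato, and Upfal [7] model this with items of exponentially decaying *novelty* and an observer who probes nodes drawn from a fixed distribution, the *schedule*. Their algorithm WIGGINS repeatedly multiplies the probability of each node by the marginal benefit of probing it, and then renormalizes.

The main theorem of [7], Thm. 2 there, is the correctness of this algorithm: it stops one iteration after meeting an optimal schedule, and any schedule at which it stops is optimal. The original proof is the only one we know of. It establishes convexity of the cost through a Hessian computation and a composition rule, and then analyzes a Lagrange system of $n+1$ equations. That system omits the nonnegativity constraints, so an optimal schedule need not satisfy it (Sect. 5.1).

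**Contributions.**

- We prove the main theorem in full, starting from the definition of the cost (Thm. 1). We keep the cost as a geometric series, which makes its convexity evident. Both directions of the theorem then follow from one inequality. The only tool is the derivative test for a convex function of one variable.
- The same argument shows that if the iterates only tend to a limit, that limit is optimal (Cor. 1).
- The sampling guarantee [7, Thm. 3] cannot be proved as stated, because it is false (Sect. 5.3). We obtain its approximation ratio and confidence with a corrected sample length (Thm. 2). This recovers the original statement whenever items are generated at a high enough rate.

**Paper Organization.** Sect. 2 recalls the model, and Sect. 3 credits the ideas we use. The whole proof of the main theorem is in Sect. 4.1, and sampling is treated in Sect. 4.2. Sect. 5 collects the counterexamples, and Sect. 6 concludes.

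## 2 Problem Definition

We use the model of [7]. The set of nodes is $V=\{1,\dots,n\}$. A *generating process* consists of a family $\mathcal F\subseteq 2^V$ and a function $\pi:\mathcal F\to[0,1]$. At each time $t=0,1,\dots$, each $S\in\mathcal F$ produces an *item* $(t,S)$ with probability $\pi(S)$, independently of everything else. From then on, the item can be found at every node of $S$.

**Probing and schedule.** Fix an integer $c\ge1$. A *schedule* is a probability distribution $p$ on $V$, and we write $p(S)=\sum_{i\in S}p_i$. At each step the observer probes $c$ nodes drawn independently from $p$. An item $(t,S)$ is *caught* once a node of $S$ is probed at time $t$ or later.

**Load and cost.** Fix $\theta\in(0,1)$. An item of age $k$ has *novelty* $\theta^k$. The *load* $L(t)$ is the total novelty of the uncaught items just before the probes of step $t$. The *cost* of a schedule is
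$$\mathsf{cost}(p)=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[L(t)].$$

**Problem definition.** The goal is an *optimal* schedule, that is, one of minimum cost. We denote this minimum by $\mathrm{OPT}$.

The prose of [7] speaks of sampling without replacement. However, its cost formula, algorithm, and theorems all use the probability $(1-p(S))^{ck}$ that an item of age $k$ is uncaught. Our conventions give exactly this probability, so we analyze the same cost function and the same algorithm. Throughout, $0^0=1$.

## 3 Related Work

Cohen et al. [3] formulate optimal memoryless *probe scheduling* as a convex program when there is no decay. Mahmoody, Kornaropoulos, and Upfal [6] study items that reside at single nodes.

The WIGGINS update has the form of the *multiplicative algorithm* of Silvey, Titterington, and Torsney [11] for optimal design. Our Lemma 2 is the standard first-order condition on a simplex, known in that field as the equivalence theorem [5, 12]. Zhao [14, Prop. 1] uses it to identify the fixed points of full support with the optima of full support. The convergence theorems of Yu [13] and of Chu and Li [2] assume, among other things, that no partial derivative vanishes in the interior of the simplex. This can fail for our cost.

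The update is also a discrete *replicator dynamic*. The folk theorem of evolutionary game theory [4] says that equilibria are rest points and that limits of interior orbits are equilibria. Our proofs of Thm. 1 and Cor. 1 follow that classical idea. The iterates of WIGGINS can leave the interior, and the step specific to this problem is to show that they only drop nodes whose marginal benefit stays zero.

For *sampling*, we replace a distribution by a tuple of independent draws and take a union bound over tuples. This device comes from the margin analysis of Schapire et al. [10]. Weighting the union bound and then averaging is in the spirit of Occam and PAC-Bayesian bounds [1, 8].

None of these results is assumed below. The only result we quote is the Chernoff bound, in Sect. 4.2.

## 4 The WIGGINS Algorithm

We first take the generating process as known, and then replace it by a sample.

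### 4.1 Computing the Optimal Schedule

**Analysis of the cost function.** Let $\varphi(x)=1/(1-\theta(1-x)^c)$. On $[0,1]$ this function is smooth and decreases strictly from $1/(1-\theta)$ to $1$.

**Lemma 1.** *The cost is a convex function of the schedule, given by*
$$\mathsf{cost}(p)=\sum_{k\ge0}\theta^k\sum_{S\in\mathcal F}\pi(S)(1-p(S))^{ck}=\sum_{S\in\mathcal F}\pi(S)\,\varphi(p(S)).\tag{1}$$

*Proof.* An item of age $k$ is uncaught exactly when $ck$ independent probes have all missed its set. So $\mathbb E[L(t)]$ is the sum of the terms $k\le t$ of the series in (1). These partial sums, and hence their averages, converge to (1). The series is convex because it is a nonnegative combination of powers, with exponents in $\{0,1,2,\dots\}$, of the nonnegative affine functions $1-p(S)$. ∎

Define the *marginal benefit* of node $i$ and its average under $p$ by
$$W_i(p)=-\frac{\partial\,\mathsf{cost}}{\partial p_i}(p)=\sum_{S\ni i}\frac{\theta c\,\pi(S)(1-p(S))^{c-1}}{(1-\theta(1-p(S))^c)^2},\qquad \lambda(p)=\sum_i p_iW_i(p).\tag{2}$$
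Both are continuous and nonnegative on the set of schedules.

**Lemma 2.** *A schedule $p$ is optimal if and only if $W_i(p)\le\lambda(p)$ for every $i$.*

*Proof.* For a schedule $q$, the function $g(s)=\mathsf{cost}(p+s(q-p))$ is convex on $[0,1]$. It is therefore minimized at $0$ if and only if $g'(0)=\lambda(p)-\sum_iq_iW_i(p)$ is nonnegative. This holds for every $q$ if and only if $\max_iW_i(p)\le\lambda(p)$. ∎

**The algorithm.** WIGGINS starts from $p^{(0)}=(1/n,\dots,1/n)$ and iterates
$$p^{(j+1)}_i=p^{(j)}_i\,\frac{W_i(p^{(j)})}{\lambda(p^{(j)})}.\tag{3}$$
When $p^{(j+1)}=p^{(j)}$, it *reaches convergence* and returns this schedule. If $\lambda(p^{(j)})=0$, a case left undefined in [7], we set $p^{(j+1)}=p^{(j)}$. The theorem covers this case too.

**Theorem 1** ([7, Thm. 2]). *For every $j\ge0$:*

1. *if $p^{(j)}$ is optimal, then $p^{(j+1)}=p^{(j)}$;*
2. *if $p^{(j+1)}=p^{(j)}$, then $p^{(j)}$ is optimal.*

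*Proof.* Write $p=p^{(j)}$.

Suppose that $p$ is optimal. By Lemma 2, the update increases no coordinate. The coordinates sum to $1$ before and after the update, so none of them changes.

Suppose that $p$ is not optimal. By Lemma 2, some node $i$ has $W_i(p)>\lambda(p)\ge0$. A term of $W_i$ in (2) vanishes exactly when $\pi(S)=0$, or when $c\ge2$ and $S$ contains the support of the schedule. The update never enlarges the support, so a term that vanishes once vanishes forever. Hence $W_i$ was positive at every earlier iterate. The initial value $1/n$ of coordinate $i$ has thus been multiplied only by positive numbers, and $p_i>0$. It follows that $\lambda(p)\ge p_iW_i(p)>0$, and (3) gives $p_i^{(j+1)}>p_i$. ∎

This completes the proof of the main theorem. The argument also handles convergence in the limit.

**Corollary 1.** *If $p^{(j)}\to p$, then $p$ is optimal.*

*Proof.* Otherwise Lemma 2 gives a node $i$ and a number $\rho>1$ with $W_i(p)>\rho\lambda(p)$. By continuity, the same inequality holds at $p^{(j)}$ for all large $j$. For these $j$, the preceding proof gives $p_i^{(j)}>0$ and $\lambda(p^{(j)})>0$, so $p_i^{(j+1)}>\rho\,p_i^{(j)}$. Then $p_i^{(j)}$ is unbounded, which is impossible. ∎

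### 4.2 Approximation through Sampling

Suppose now that we only see the items generated during $\ell$ steps. Let $\hat\pi(S)$ be the fraction of these steps at which $S$ produced an item, and let $\widehat{\mathsf{cost}}$ be (1) with $\hat\pi$ in place of $\pi$. The algorithm WIGGINS-APX of [7] is WIGGINS run on $\hat\pi$. By Thm. 1, it stops exactly when its iterate minimizes $\widehat{\mathsf{cost}}$.

Let $\varepsilon\in(0,1)$ and $r\ge1$. The claim of [7, Thm. 3] is that if
$$\ell\ge\frac{3(r\ln n+\ln4)}{\varepsilon^2(1-\theta)},\tag{4}$$
then, except with probability $n^{-r}$, a schedule returned at convergence costs at most $\frac{1+\varepsilon}{1-\varepsilon}\mathrm{OPT}$. The argument there applies a tail bound for a fixed schedule to the output, which depends on the sample. It also treats the expected number of items per step as a bound on the actual number. We refute the claim in Sect. 5.3 and prove the following instead.

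**Theorem 2.** *Assume that $\mathrm{OPT}>0$ and*
$$\ell\ge\frac{3B}{\varepsilon^2(1-\theta)\,\mathrm{OPT}},\qquad\text{where}\quad B=r\ln n+\ln4+\frac{\theta}{1-\theta}\ln(2n^c).\tag{5}$$
*Then, with probability at least $1-n^{-r}$, every minimizer $p$ of $\widehat{\mathsf{cost}}$ satisfies*
$$\mathrm{OPT}\le\mathsf{cost}(p)\le\frac{1+\varepsilon}{1-\varepsilon}\,\mathrm{OPT}.$$
*In particular, this applies to the output of WIGGINS-APX when it converges.*

Since $\varphi\ge1$, the generation rate $Z=\sum_S\pi(S)$ is at most $\mathrm{OPT}$ and may replace it in (5). Moreover, $\ln(2n^c)\le c(r\ln n+\ln4)$. So the original length (4) does suffice whenever $Z\ge1+c\theta/(1-\theta)$.

We use the Chernoff bounds [9, Thm. 2.3]. If $X$ is a sum of independent $[0,1]$-valued random variables and $\mu=\mathbb E[X]>0$, then for $\varepsilon\in(0,1)$ and $s>0$,
$$\Pr(X\ge(1+\varepsilon)\mu)\le e^{-\varepsilon^2\mu/3},\qquad\Pr(X\le\mu-s)\le e^{-s^2/(2\mu)}.\tag{6}$$
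For $u>0$, the choice $s=\varepsilon\mu/2+u/\varepsilon$ has $s^2\ge2\mu u$. Hence
$$\Pr\big(X<(1-\varepsilon/2)\mu-u/\varepsilon\big)\le e^{-u},\tag{7}$$
which also holds trivially when $\mu=0$. The series in (1) turns (7) into a bound for all schedules at once.

**Lemma 3.** *With probability at least $1-\frac12n^{-r}$, all schedules $p$ simultaneously satisfy*
$$\widehat{\mathsf{cost}}(p)\ge\Big(1-\frac\varepsilon2\Big)\mathsf{cost}(p)-\frac{B}{\varepsilon\ell(1-\theta)}.$$

*Proof.* For $k\ge0$ and a sequence of probes $w\in V^{ck}$, let $M(w)$ be the sum of $\pi(S)$ over the sets $S$ that contain no entry of $w$. Define $\hat M(w)$ in the same way from $\hat\pi$. Then $\ell\hat M(w)$ is a sum of independent indicators and has mean $\ell M(w)$.

Put $u_k=\ln(4n^r)+k\ln(2n^c)$. By (7) and a union bound, the inequality
$$\hat M(w)\ge\Big(1-\frac\varepsilon2\Big)M(w)-\frac{u_k}{\varepsilon\ell}\tag{8}$$
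holds for all $k$ and all $w\in V^{ck}$, except with probability at most $\sum_{k\ge0}n^{ck}e^{-u_k}=\frac12n^{-r}$.

On this event, take any schedule $p$ and draw the entries of $w\in V^{ck}$ independently from $p$. The average of $M(w)$ is $\sum_S\pi(S)(1-p(S))^{ck}$, and likewise for $\hat M(w)$. Average (8) over $w$, multiply by $\theta^k$, and sum over $k$. The result follows from (1) and $\sum_k\theta^ku_k=B/(1-\theta)$. ∎

*Proof of Thm. 2.* By (5), the additive error in Lemma 3 is at most $\varepsilon\,\mathrm{OPT}/3$. On the event of that lemma, we therefore have $\widehat{\mathsf{cost}}(p)\ge(1-\varepsilon)\mathsf{cost}(p)$ for every $p$.

Fix an optimal schedule $p^*$. Since $\varphi\le1/(1-\theta)$, the quantity $\ell(1-\theta)\widehat{\mathsf{cost}}(p^*)$ is a sum of independent $[0,1]$-valued variables. Its mean is $\ell(1-\theta)\mathrm{OPT}\ge3B/\varepsilon^2$. By (6), we have $\widehat{\mathsf{cost}}(p^*)\le(1+\varepsilon)\mathrm{OPT}$ except with probability $e^{-B}\le\frac14n^{-r}$.

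When both events hold, every minimizer $p$ of $\widehat{\mathsf{cost}}$ satisfies
$$(1-\varepsilon)\mathsf{cost}(p)\le\widehat{\mathsf{cost}}(p)\le\widehat{\mathsf{cost}}(p^*)\le(1+\varepsilon)\mathrm{OPT}.\qquad∎$$

## 5 Counterexamples

The examples below explain the form of our statements. The proofs above do not depend on them.

### 5.1 Schedules on the Boundary

The proof in [7] asserts that all the $W_i$ are equal at an optimum, and it cancels $p_i$ from the fixed-point equation. Both steps need $p_i>0$. Take $n=2$ and $c=1$.

If only $\{1\}$ produces items, the optimum is $(1,0)$, and there $W_1>0=W_2$.

If $\{1\}$ and $\{2\}$ produce items at the same rate $a>0$, then $(1,0)$ is a fixed point of (3). It is not optimal, because $W_2=\theta a/(1-\theta)^2>\theta a=\lambda$. So a proof of the second claim of Thm. 1 has to use the starting point.

### 5.2 The Iteration Need Not Converge

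Whether WIGGINS always converges is left open in [7]. It does not, as an example similar to the oscillating designs in [13, 14] shows. Take $n=2$, $c=4$, any $\theta$, and $\mathcal F=\{\{1\},\{2\}\}$ with rates $1$ and $1/2$. The update (3) sends the ratio $x=p_1/p_2$ to
$$x'=\frac{2}{x^2}\left(\frac{1-\theta p_1^4}{1-\theta p_2^4}\right)^2.$$
The last factor is at most $1$ when $x\ge1$, and at least $1$ when $x\le1$. Thus $x\ge2$ implies $x'\le1/2$, and $x\le1/2$ implies $x'\ge8$. The first iteration sends $x=1$ to $2$, so the ratio oscillates forever.

### 5.3 The Sample Length (4) Is Insufficient

**Rare items.** Take $n=2$, $c=1$, $\theta=3/4$, $\varepsilon=1/5$, any $r\ge2$, and any $\ell$ satisfying (4). Let $\{1\}$ and $\{2\}$ each have rate $a$, where $(1-a)^\ell=1/2$.

With probability $1/2>n^{-r}$, exactly one of the two sets appears in the sample. WIGGINS-APX then moves all the probability to that node and stops. Its output costs $a+4a=5a$, while the uniform schedule costs $16a/5$. The ratio $25/16$ exceeds $\frac{1+\varepsilon}{1-\varepsilon}=3/2$.

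**Slow decay.** Assuming $Z\ge1$ does not repair the claim. For positive integers $c,m$ with $cm\ge16$, let $\mathcal F$ consist of $V$ and the singletons, with
$$n=cm,\qquad 1-\theta=\frac1{16m},\qquad\pi(V)=1,\qquad\pi(\{i\})=\frac1{mn}.$$
From $(1-1/n)^c\le1/(1+c/n)$ we get $\varphi(1/n)\le1+m$. The uniform schedule then shows that $\mathrm{OPT}\le1+(1+m)/m\le3$.

Suppose that $2m\le\ell\le cm^2/8$, and let $D$ be the set of nodes whose singleton appears in the sample. We have $\Pr(D=\emptyset)\le e^{-\ell/m}<1/4$ and $\mathbb E|D|\le\ell/m\le n/8$. By Markov's inequality, $1\le|D|\le n/2$ with probability at least $1/2$. On this event every minimizer of $\widehat{\mathsf{cost}}$ is supported on $D$, because $\varphi$ is strictly decreasing. Its true cost is at least
$$1+\frac n2\cdot\frac1{mn}\cdot16m=9\ge3\,\mathrm{OPT}.$$
So minimizing the sample cost can require order $c/(1-\theta)^2$ steps. For fixed $r$ and $\varepsilon<1/2$, the bound (5) is tight on these instances up to a factor $O(\ln n)$.

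Finally, fix $c=2$, $\varepsilon=1/3$, and $r$, and let $\ell=\Theta(m\ln m)$ be the least length allowed by (4). For large $m$ it lies in the range above. The probability that some singleton appears twice is at most $n(\ell/(mn))^2=o(1)$. If none does and $D\ne\emptyset$, then WIGGINS-APX moves to the uniform distribution on $D$ and stops, since $V$ contributes nothing to (2). With probability at least $1/2-o(1)$, it therefore converges to a schedule of cost at least $3\,\mathrm{OPT}$, whereas the claimed bound is $2\,\mathrm{OPT}$.

## 6 Conclusions

The correctness of WIGGINS comes down to comparing each marginal benefit with the average one, together with the fact that a marginal benefit that has vanished stays zero. Writing the cost as a geometric series gives both its convexity and a valid sampling guarantee.

We have not determined for which processes the iteration converges, nor whether the factor $\ln n$ in the last term of $B$ is necessary.

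## References

1. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Inform. Process. Lett.* 24:377–380, 1987.
2. C.-N. Chu and Y.-H. Li. Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework. arXiv:2610.16335, 2026.
3. E. Cohen, A. Hassidim, H. Kaplan, Y. Mansour, D. Raz, and Y. Tzur. Probe scheduling for efficient detection of silent failures. arXiv:1302.0792, 2013.
4. J. Hofbauer and K. Sigmund. Evolutionary game dynamics. *Bull. Amer. Math. Soc.* 40:479–519, 2003.
5. J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12:363–366, 1960.
6. A. Mahmoody, E. M. Kornaropoulos, and E. Upfal. Optimizing static and adaptive probing schedules for rapid event detection. arXiv:1509.02487, 2015.
7. A. Mahmoody, M. Riondato, and E. Upfal. Wiggins: Detecting valuable information in dynamic networks using limited resources. arXiv:1504.03275, 2015. Also in *Proc. WSDM*, 677–686, 2016. Our theorem numbers for this work, and our comments on it, refer to the arXiv version.
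8. D. A. McAllester. PAC-Bayesian model averaging. In *Proc. COLT*, 164–170, 1999.
9. C. McDiarmid. Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*, 195–248. Springer, 1998.
10. R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Ann. Statist.* 26:1651–1686, 1998.
11. S. D. Silvey, D. M. Titterington, and B. Torsney. An algorithm for optimal designs on a finite design space. *Comm. Statist. Theory Methods* 7(14):1379–1389, 1978.
12. P. Whittle. Some general points in the theory of optimal experimental design. *J. Roy. Statist. Soc. Ser. B* 35:123–130, 1973.
13. Y. Yu. Monotonic convergence of a general algorithm for computing optimal designs. *Ann. Statist.* 38:1593–1606, 2010.
14. R. Zhao. An optimization perspective on the monotonicity of the multiplicative algorithm for optimal experimental design. arXiv:2508.07074, 2025.
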